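# Sharp Worst-Case Residual Bounds for an Implicit Viscosity Method for Mixed Equilibrium Problems, Quasivariational Inclusions, and Nonexpansive Semigroups with Smooth Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit viscosity method of Sunthrayuth and Kumam for consistent problems in Hilbert spaces, with Euclidean resolvents, effective viscosity weights $a_n$, and averaging times $t_n\ge1$. If the generator of the semigroup has bounded derivatives of orders $1,\dots,k$, the worst-case residual has exact order $\min\{1,(a_nt_n^{1/k})^{1/2}\}$. It therefore tends to zero if and only if $a_n^kt_n\to0$. For Lipschitz gradients of convex functions, $t_n^{1/k}$ is replaced by $1+\log t_n$. The upper bounds come from a sharp, dimension-free inequality for nonlinear Cesàro means, and the lower bounds hold in the plane. When $a_n\to0$, $t_n\to\infty$, and the resolvent parameters stay away from zero, we also prove strong convergence for each problem whose generator is a subdifferential or is Fréchet differentiable at one solution. For generators that are merely Lipschitz, the published convergence theorem is false.

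## 1. Introduction

In what follows, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T$. Given $\Theta:H\times H\to\mathbb R$ and $\varphi:H\to\mathbb R$, the *mixed equilibrium problem* [2, 3] has the solution set

$$\mathrm{MEP}(\Theta,\varphi)=\{x:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\ \forall y\in H\}.\tag{1.1}$$

We assume that $\Theta(x,x)=0$, that $\Theta(x,y)+\Theta(y,x)\le0$, that $\Theta(\cdot,y)$ is upper semicontinuous, and that $\Theta(x,\cdot)$ and $\varphi$ are convex and lower semicontinuous. For $r>0$, the Euclidean resolvent $V_r^{(\Theta,\varphi)}$ sends $x$ to the point $y$ such that

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle y-x,z-y\rangle\ge0,\quad\forall z\in H.\tag{1.2}$$

*Definition 1.1.* A *nonexpansive semigroup* $\mathcal S=\{T(s):s\ge0\}$ consists of nonexpansive self-mappings of $H$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits. Its common fixed point set is $F(\mathcal S)$, and its *Cesàro means* are

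$$\sigma_tv=\frac1t\int_0^tT(s)v\,ds.\tag{1.3}$$

A monotone operator $G$ is its *generator* if the orbits solve $-y'\in Gy$.

Let $M_1,M_2$ be maximal monotone. Let $B_i:H\to H$ be $L_i$-Lipschitzian and *relaxed $(c_i,d_i)$-cocoercive*, that is, $\langle B_ix-B_iy,x-y\rangle\ge d_i\|x-y\|^2-c_i\|B_ix-B_iy\|^2$ with $c_i,d_i>0$. The *system of quasivariational inclusions*

$$0\in x-y+\rho_1(B_1y+M_1x),\qquad0\in y-x+\rho_2(B_2x+M_2y)\tag{1.4}$$

is the fixed point problem for

$$Q=(I+\rho_1M_1)^{-1}(I-\rho_1B_1)(I+\rho_2M_2)^{-1}(I-\rho_2B_2),\qquad0<\rho_i\le\frac{2(d_i-c_iL_i^2)}{L_i^2}.\tag{1.5}$$

Let $f:H\to H$ be continuous and $\phi$-strongly pseudocontractive. We use only the consequence $\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2$. Let $A$ be bounded and self-adjoint with $A\ge\bar\gamma I$ and $\bar\gamma>0$. Fix $u\in H$, $\mu>0$, and $0<\gamma<1+\mu\bar\gamma$, and put

$$D=I+\mu A,\qquad\Phi x=Dx-\gamma f(x)-u,\qquad\kappa=1+\mu\bar\gamma-\gamma.$$

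We call these data *admissible* if

$$\Omega:=F(\mathcal S)\cap\bigcap_{i=1}^N\mathrm{MEP}(\Theta_i,\varphi_i)\cap F(Q)\ne\emptyset.$$

The target is the unique $x^*\in\Omega$ with

$$\langle\Phi x^*,z-x^*\rangle\ge0,\quad\forall z\in\Omega.\tag{1.6}$$

When $\gamma f$ has a potential $h$, this point minimizes $\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$ over $\Omega$.

Shimizu and Takahashi [4] showed that long Cesàro means are almost fixed by the semigroup. Li et al. [5] used them in viscosity methods for a semigroup alone, and Cianciaruso et al. [6] composed them with an equilibrium resolvent. Sunthrayuth and Kumam [1] added the mapping $Q$. With Euclidean resolvents, their method is

$$\begin{gathered}u_n^{(0)}=x_n,\qquad u_n^{(i)}=V_{r_{i,n}}^{(\Theta_i,\varphi_i)}u_n^{(i-1)},\qquad v_n=Qu_n^{(N)},\qquad w_n=\sigma_{t_n}v_n,\\x_n=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+((1-\beta_n)I-\alpha_nD)w_n.\end{gathered}\tag{1.7}$$

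The weights enter only through $a_n=\alpha_n/(1-\beta_n)$. We assume throughout that $0<a_n\le1/\|D\|$, $t_n\ge1$, and $r_{i,n}>0$. Theorem 3.2 of [1] asserts that $x_n\to x^*$ with no relation between $\alpha_n\to0$ and $t_n\to\infty$.

If either $\rho_i$ is below its upper limit in (1.5), then $Q$ is a strict contraction and $\Omega$ is a single point (compare Saeidi [7]). The optimization problem thus has content only at the endpoint, where $Q$ may be an isometry. Very recently, Sulaver [8] found the sharp relation between viscosity weights and resolvent parameters for an explicit method built from a resolvent and a strongly quasi-nonexpansive mapping. In (1.7), $Q$ need not have that property, so the Cesàro mean must supply it. This leads us to ask for the best constant $K(t)$ in

$$\|v-\sigma_tv\|^2\le K(t)\left(\|v-p\|^2-\|\sigma_tv-p\|^2\right),\qquad p\in F(\mathcal S).\tag{1.8}$$

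In this paper we show that, on bounded sets, $K(t)$ has exact order $t^{1/k}$ for generators with $k$ bounded derivatives. For Lipschitz gradients of convex functions it has exact order $\log t$ (Theorem 3.3). We know of no earlier result relating (1.8) to the smoothness of the generator. We deduce the exact worst-case order, over each of these classes, of the residual

$$\mathcal R_n=\max\Big\{\|x_n-Qx_n\|,\ \sup_{0\le s\le1}\|x_n-T(s)x_n\|,\ \max_i\big\|x_n-V_{r_{i,n}}^{(\Theta_i,\varphi_i)}x_n\big\|\Big\}\tag{1.9}$$

in Theorem 3.4 and Corollary 3.5. For example, with $a_n=1/(2n)$ and $t_n=n^\nu$, $\nu>0$, a uniform rate over generators with $k$ bounded derivatives exists exactly when $\nu<k$. Theorem 3.6 establishes the convergence asserted in [1] for differentiable and for subdifferential generators. Example 3.7 shows that it can fail for a Lipschitz generator.

## 2. Preliminaries

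We write $\rightharpoonup$ for weak convergence and $G^{(j)}$ for the $j$th Fréchet derivative of $G$.

**Proposition 2.1** (see [9]). *There is a maximal monotone operator $Z$ with $Z^{-1}0=\mathrm{MEP}(\Theta,\varphi)$ and $V_r^{(\Theta,\varphi)}=(I+rZ)^{-1}$ for all $r>0$. In particular, $V_r^{(\Theta,\varphi)}$ is firmly nonexpansive.*

**Proposition 2.2** (see [10, 11]).

(i) *A continuous strongly monotone mapping of $H$ is bijective. Its variational inequality over a nonempty closed convex set has a unique solution.*

(ii) *If $Z$ is maximal monotone, $z_n\in Zy_n$, $y_n\rightharpoonup y$, and $z_n\to0$, then $0\in Zy$.*

(iii) *Let $G:H\to H$ be continuous and monotone, or let $G=\partial g$ with $g:H\to\mathbb R$ continuous and convex. Then $G$ generates a nonexpansive semigroup with Lipschitz orbits and $F(\mathcal S)=G^{-1}0$. In the second case, $(g\circ y)'=-\|y'\|^2$ almost everywhere along each orbit $y$.*

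(iv) *If $g$ is convex and $\nabla g$ is $\Lambda$-Lipschitzian, then $\|\nabla g(x)-\nabla g(y)\|^2\le\Lambda\langle\nabla g(x)-\nabla g(y),x-y\rangle$.*

**Lemma 2.3** (see [1, Lemmas 2.10 and 2.11]). *The mapping $Q$ in (1.5) is nonexpansive.*

Our upper bounds and our convergence theorem use no other property of $Q$.

**Lemma 2.4.** *Let $p\in F(\mathcal S)$, $y(s)=T(s)v$, $w=\sigma_tv$, and $\ell=\|v-p\|^2-\|w-p\|^2$. Then, for $0\le h\le t/2$,*

$$\int_0^t\|y(s)-w\|^2ds\le t\ell,\qquad\|v-p\|^2-\|y(h)-p\|^2\le2\ell,\qquad\|T(h)w-w\|\le4\sqrt\ell.\tag{2.1}$$

*Proof.* We have

$$t\ell=\int_0^t\left(\|v-p\|^2-\|y(s)-p\|^2\right)ds+\int_0^t\|y(s)-w\|^2ds.$$

The first integrand is nonnegative and nondecreasing, which gives the first two estimates. For the third, average the inequality $\|T(h)w-w\|\le\|w-y(s)\|+\|y(s+h)-w\|$ over $s\in[0,t/2]$ and apply the Cauchy–Schwarz inequality. □

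**Lemma 2.5.** *For admissible data, (1.7) has a unique solution, and*

$$\kappa\|x_n-p\|^2\le-\langle\Phi p,x_n-p\rangle,\quad\forall p\in\Omega.\tag{2.2}$$

*Fix $p\in\Omega$ and $b\ge\|\Phi p\|/\kappa$, and put $\ell_n=\|v_n-p\|^2-\|w_n-p\|^2$. Then $x_n,u_n^{(i)},v_n,w_n$ lie within distance $b$ of $p$, and*

$$\|x_n-w_n\|^2+\sum_{i=1}^N\|u_n^{(i)}-u_n^{(i-1)}\|^2+\ell_n\le6\|D\|b^2a_n.\tag{2.3}$$

*Proof.* Let $W_n$ be the composition of the resolvents, $Q$, and $\sigma_{t_n}$. It is nonexpansive and fixes each point of $\Omega$. Since $\|I-a_nD\|\le1-a_n(1+\mu\bar\gamma)$, the mapping

$$x\mapsto x-a_n(u+\gamma f(x))-(I-a_nD)W_nx$$

is continuous and $a_n\kappa$-strongly monotone. Its unique zero is $x_n$, and its value at $p$ is $a_n\Phi p$. This gives (2.2) and the bounds by $b$.

Put $e_n=x_n-w_n$. Equation (1.7) reads $e_n=a_n(De_n-\Phi x_n)$. Since $\Phi$ is monotone, $\|e_n\|\le2b$, and $\kappa\le\|D\|$, we obtain

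$$\|e_n\|^2+\|x_n-p\|^2-\|w_n-p\|^2=2\langle e_n,x_n-p\rangle\le2a_n\langle De_n-\Phi p,x_n-p\rangle\le6\|D\|b^2a_n.$$

Firm nonexpansiveness gives $\sum_i\|u_n^{(i)}-u_n^{(i-1)}\|^2\le\|x_n-p\|^2-\|v_n-p\|^2$, and (2.3) follows. □

## 3. Main Results

Let $k\ge1$ be an integer, let $G:H\to H$ be monotone with $Gp=0$, and let $b>0$. We consider two hypotheses, each with its own growth function $\Gamma$.

- $(S_k)$: $G$ is of class $C^k$, and $b^{k-1}\|G^{(k)}(z)\|\le\Lambda$ whenever $\|z-p\|\le b$. Here $\Gamma(t)=(1+t)^{1/k}$.
- $(S_\nabla)$: $G$ is the gradient of a convex function and is $\Lambda$-Lipschitzian, with $\Lambda>0$. Here $\Gamma(t)=1+\log(1+t)$.

The lower bounds use two normalized classes. The class $\mathcal G_k$ consists of the monotone $C^k$ mappings with $\|G^{(j)}\|\le1$ everywhere for $1\le j\le k$. The class $\mathcal G_\nabla$ consists of the $1$-Lipschitzian gradients of convex functions. The letters $C,c$ denote positive constants that depend at most on $k$ and may change from line to line.

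Two lemmas precede the theorems. The first says that a smooth flow cannot draw two points together quickly unless it also draws one of them toward the fixed point.

**Lemma 3.1.** *Assume $(S_k)$ with $p=0$ and $b=1$, and put $q(z)=\langle Gz,z\rangle$. If $\|x\|,\|y\|\le1$ and $0<\lambda\le1/2$, then*

$$\langle Gx-Gy,x-y\rangle\le C\left(\frac{q(x)+q(y)}\lambda+\Lambda\lambda^{k-1}\|x-y\|^2\right).\tag{3.1}$$

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Let $E$ be any positive number not smaller than the bracket in (3.1). Put $d=(x-y)/2$ and $z_\theta=(x+y)/2+\theta d$, so that $z_1=x$ and $z_{-1}=y$. For $0<s\le1$ and $|\theta|\le2$, define

$$\psi(s,\theta)=\frac1s\langle G(sz_\theta),z_\theta\rangle\ge0,\qquad\omega(s,\theta)=\frac1s\langle G(sz_\theta),d\rangle.$$

We must bound $\Delta:=\omega(1,1)-\omega(1,-1)=\frac12\langle Gx-Gy,x-y\rangle$.

Let $J=[\lambda/2,\lambda]$. For $s\in J$ and $j=\pm1$, expand $\langle Gz_j-G(sz_\theta),z_j-sz_\theta\rangle\ge0$ and divide by $s$. This gives

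$$(1-s)\psi(s,\theta)+(\theta-j)\big(\omega(1,j)-\omega(s,\theta)\big)\le(1-s)\frac{q(z_j)}s\le2(1-s)E.\tag{3.2}$$

In particular, $\psi(s,j)\le2E$.

First, we approximate two derivatives by polynomials. With $z=sz_\theta$,

$$\omega_\theta=\langle G'(z)d,d\rangle\ge0,\qquad\psi_{\theta\theta}=2\langle G'(z)d,d\rangle+\langle G''(z)[d,d],z\rangle.$$

Both extend continuously to $\Pi=[0,\lambda]\times[-2,2]$. At $s=0$ they equal $m_0:=\langle G'(0)d,d\rangle$ and $2m_0$, respectively.

On $\Pi$ we have $\|z\|\le2\lambda\le1$. Expand $G'$ at $0$ to degree $k-2$, and expand $G''$ to degree $k-3$, using the zero polynomial if $k=2$. The remainders are at most $\Lambda\|z\|^{k-1}$ and $\Lambda\|z\|^{k-2}$. Hence each of $\omega_\theta$ and $\psi_{\theta\theta}$ is uniformly within $CE$, on $\Pi$, of a polynomial of degree at most $k-2$ in each of $s/\lambda$ and $\theta$.

Write $\bar\chi(s)=\int_{-1}^1\chi(s,\theta)\,d\theta$. Apply the equivalence of norms on finite-dimensional spaces to the approximating polynomials. For $\chi\in\{\omega_\theta,\psi_{\theta\theta}\}$ and every real $m$, we obtain

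$$|\bar\chi(0)-m|\le C\Big(E+\sup_J|\bar\chi-m|\Big),\tag{3.3}$$

and also

$$\sup_\Pi|\omega_\theta|\le C\Big(E+\sup_J\overline{\omega_\theta}\Big),\qquad\sup_\Pi|\psi_{\theta\theta}|\le C\Big(E+\sup_{J\times[-1,1]}\psi\Big).\tag{3.4}$$

The first part of (3.4) uses $\omega_\theta\ge0$ and the norm $P\mapsto\sup_J\int_{-1}^1|P|\,d\theta$. The second uses the norm $P\mapsto\sup_{J\times[-1,1]}|\tilde P|$, where $\tilde P_{\theta\theta}=P$ and $\tilde P(s,\pm1)=0$. For $\psi_{\theta\theta}$, this second primitive is $\psi$ minus its linear interpolant at $\theta=\pm1$. The constants do not depend on $\lambda$, because the variable is $s/\lambda$.

Now put

$$M=E+\sup_\Pi|\omega_\theta|+\sup_\Pi|\psi_{\theta\theta}|,\qquad\eta=\sqrt{E/M}\le1,\qquad\varepsilon=\sqrt{EM}.$$

Then $E/\eta=M\eta=\varepsilon\ge E$.

Next, we show that $m_0\le C\varepsilon$. For $s\in J$, Taylor's formula gives

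$$0\le\psi(s,j\pm\eta)\le2E\pm\eta\psi_\theta(s,j)+\tfrac12M\eta^2.$$

Thus $|\psi_\theta(s,j)|\le\frac52\varepsilon$, and so $|\overline{\psi_{\theta\theta}}|\le5\varepsilon$ on $J$. By (3.3), $4m_0\le C\varepsilon$.

Next, we show that $\Delta\le C\varepsilon$. Take $\theta=j\pm\eta$ in (3.2) and discard the nonnegative first term. Since $|\omega_\theta|\le M$, we get

$$|\omega(1,j)-\omega(s,j)|\le2E/\eta+M\eta=3\varepsilon,\qquad s\in J.\tag{3.5}$$

Therefore $|\overline{\omega_\theta}-\Delta|\le6\varepsilon$ on $J$. By (3.3), $|2m_0-\Delta|\le C\varepsilon$, and hence $\Delta\le C\varepsilon$.

Finally, we show that $\varepsilon\le CE$. We now know that $\overline{\omega_\theta}\le C\varepsilon$ on $J$, so (3.4) gives $\sup_\Pi|\omega_\theta|\le C\varepsilon$. Together with (3.5) and (3.2), this gives $\psi\le C\varepsilon$ on $J\times[-1,1]$. By (3.4) again, $\sup_\Pi|\psi_{\theta\theta}|\le C\varepsilon$. Hence $M\le C\sqrt{EM}$. It follows that $M\le CE$, $\varepsilon\le CE$, and $\Delta\le CE$. □

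The second lemma provides flows that turn a point through a given angle with very little loss of norm. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.2.** *Let $\mathcal G$ be $\mathcal G_k$ or $\mathcal G_\nabla$, with the corresponding $\Gamma$. There is $C_0$, depending only on the class, such that for all $t\ge1$ and $0<\tau\le1/4$ some $G\in\mathcal G$ on $\mathbb C$ satisfies $G(0)=0$ and*

$$1-\operatorname{Re}\sigma_t(e^{\mathrm i\tau})\le\frac{C_0\tau^2}{\Gamma(t)},\qquad0\le\operatorname{Im}\sigma_t(re^{\mathrm i\tau})\le\frac23r\sin\tau,\quad\forall r>0.\tag{3.6}$$

*Proof.* First, the mapping $Gz=\mathrm i\operatorname{Im}z$ belongs to every class and gives

$$\sigma_t(re^{\mathrm i\tau})=r\cos\tau+\mathrm i\,\frac{1-e^{-t}}t\,r\sin\tau.$$

This proves (3.6) on any bounded range of $t\ge1$. We may therefore assume that $t$ exceeds a constant depending only on the class.

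Next, we treat $\mathcal G_k$. Choose three $C^\infty$ functions:

- $\chi$ vanishes near $0$ and equals $1$ on $[1,\infty)$;
- $\omega$ is $2\pi$-periodic, with $\omega(\theta)=\theta$ for $|\theta|\le3\pi/4$;
- $\beta$ is convex, vanishes on $(-\infty,0]$, and has $\beta''=1$ on $[1,\infty)$.

For $z=x+\mathrm iy$, put

$$G_1(z)=\chi(|z|)\,\omega(\arg z)\,\mathrm iz+K\nabla g(z),\qquad g(z)=\beta(3-x+y)+\beta(3-x-y).\tag{3.7}$$

The first term is smooth, and it is homogeneous of degree one outside the unit disc. Let $K$ be its Lipschitz constant. All derivatives of $G_1$ of positive order are bounded.

On $\{x+|y|\le2\}$ the Hessian of $g$ is $2I$, so $\langle G_1'(z)h,h\rangle\ge0$ there. Elsewhere $|z|>1$ and $|\arg z|<3\pi/4$. The first term is then $(\arg z)\mathrm iz$, whose derivative has the quadratic form $\langle\mathrm iz,h\rangle^2/|z|^2\ge0$. As $g$ is convex, $G_1$ is monotone.

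Fix $c_0>0$ with $c_0\|G_1^{(j)}\|\le1$ for $1\le j\le k$, and set

$$\delta=t^{-1/k},\qquad\epsilon=c_0\delta^{k-1},\qquad G(z)=c_0\delta^kG_1(3+z/\delta).$$

Then $G\in\mathcal G_k$, $G(0)=0$, and $\epsilon t=c_0/\delta$. On the sector $\{x\ge|y|\}$,

$$G(z)=\epsilon\arg(z+3\delta)\,\mathrm i(z+3\delta).$$

Write $re^{\mathrm i\tau}+3\delta=Re^{\mathrm i\theta}$, where $0<\theta\le\tau$. The curve $R\exp(\mathrm i\theta e^{-\epsilon s})-3\delta$ stays in the sector, so it is the orbit of $re^{\mathrm i\tau}$. Consequently

$$0\le\operatorname{Im}\sigma_t(re^{\mathrm i\tau})\le\frac{R\theta}{\epsilon t}\le\frac{2R\sin\theta}{\epsilon t}=\frac{2\delta}{c_0}\,r\sin\tau.$$

This gives the second part of (3.6) once $\delta\le c_0/3$. For $r=1$ we have $1+3\delta\cos\tau\le R\le4$, and hence

$$1-\operatorname{Re}\sigma_t(e^{\mathrm i\tau})\le3\delta(1-\cos\tau)+\frac{R\theta^2}{4\epsilon t}\le\Big(\frac32+\frac1{c_0}\Big)\delta\tau^2.$$

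This is the first part.

Finally, we treat $\mathcal G_\nabla$. The idea of a gradient trajectory that turns while almost keeping its norm is due to Baillon [12]. Here we must also control the time it takes. Assume that $m:=\log(1+t)\ge10$, and put $\tau_1=\tau/(1-e^{-1})<1/2$. Let $\nu$ be the probability measure on $[0,\tau_1]$ with $\nu[0,\alpha]=(\alpha/\tau_1)^m$, and let

$$g(z)=\frac12\int\max\{\langle z,\mathrm ie^{\mathrm i\alpha}\rangle,0\}^2\,d\nu(\alpha).$$

Then $\nabla g\in\mathcal G_\nabla$, and its flow is positively homogeneous. For $0<\theta\le\tau_1$ we have $g(re^{\mathrm i\theta})=r^2P(\theta)$, where $P(\theta)=\frac12\int_0^\theta\sin^2(\theta-\alpha)\,d\nu(\alpha)$. Since $s/2\le\sin s\cos s\le s$ on $[0,1/2]$,

$$P(\theta)\le\frac{\theta^2(\theta/\tau_1)^m}{(m+1)(m+2)},\qquad\frac{\theta(\theta/\tau_1)^m}{2(m+1)}\le P'(\theta)\le\frac{\theta(\theta/\tau_1)^m}{m+1}.$$

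The orbit of $e^{\mathrm i\tau_1}$ satisfies $r'=-2rP(\theta)$ and $\theta'=-P'(\theta)$. Thus $d(\log r)/d\theta\le4\theta/m$, and so $1-2\tau_1^2/m\le r(s)\le1$.

The time derivative of $(\tau_1/\theta)^m$ lies in $[1/4,1]$. Hence $1+s/4\le(\tau_1/\theta(s))^m\le1+s$. With $\theta_*=\tau_1(1+t)^{-1/m}=\tau_1/e$, it follows that

$$0\le\theta(s)-\theta_*\le\frac{\tau_1}m\log\frac{1+t}{1+s/4}\le\frac{\tau_1}m\log\frac{4t}s,\qquad0<s\le t.$$

On $[0,t]$ the last logarithm has mean less than $3$ and mean square less than $7$. Rotate the plane by $-\theta_*$, so that the orbit starts at $e^{\mathrm i\tau}$. Then

$$1-\operatorname{Re}\sigma_t(e^{\mathrm i\tau})\le\frac{2\tau_1^2}m+\frac{7\tau_1^2}{2m^2},\qquad0\le\operatorname{Im}\sigma_t(e^{\mathrm i\tau})\le\frac{3\tau_1}m\le\frac23\sin\tau.$$

By homogeneity, (3.6) follows. □

**Theorem 3.3.** *Let the generator of $\mathcal S$ satisfy $(S_k)$ or $(S_\nabla)$. Then, for all $t>0$ and $\|v-p\|\le b$,*

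$$\|v-\sigma_tv\|^2\le C\,\Gamma(\Lambda t)\left(\|v-p\|^2-\|\sigma_tv-p\|^2\right).\tag{3.8}$$

*In both cases, $\Gamma$ cannot be replaced by a function of smaller order as $t\to\infty$, even for $H=\mathbb R^2$ and $b=\Lambda=1$.*

*Proof.* Replacing $G$ by $z\mapsto G(p+bz)/b$, we may assume that $p=0$ and $b=1$. We use the notation of Lemma 2.4 and put $q(z)=\langle Gz,z\rangle$. Since $(\|y\|^2)'=-2q(y)$, (2.1) gives

$$\int_0^{t/2}q(y(s))\,ds\le\ell.\tag{3.9}$$

It also gives some $h\in[0,t/4]$ with $\|y(h)-w\|^2\le4\ell$. It remains to estimate $\|v-y(h)\|$.

First, assume $(S_k)$. By (2.1),

$$\int_0^{t/4}\|y(s)-y(s+h)\|^2ds\le4t\ell.$$

So the integrand is at most $16\ell$ at some $s_0\in[0,t/4]$. Using Lemma 3.1 and (3.9), we obtain

$$\begin{aligned}\|v-y(h)\|^2&\le16\ell+2\int_0^{s_0}\langle Gy(s)-Gy(s+h),\,y(s)-y(s+h)\rangle\,ds\\&\le16\ell+C\left(\lambda^{-1}+\Lambda t\lambda^{k-1}\right)\ell.\end{aligned}$$

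The choice $\lambda=\frac12(1+\Lambda t)^{-1/k}$ proves (3.8).

Next, assume $(S_\nabla)$, with $G=\nabla g$ and $g(0)=0$. Then $0\le g\le q$ and $\|G\|^2\le\Lambda q$. We use the classical weighted energy estimate for gradient flows (see [10]). Integration by parts gives $\int_0^hs\|y'\|^2ds\le\int_0^hg(y)\,ds\le\ell$. Therefore

$$\|v-y(h)\|^2\le\int_0^h(s+\Lambda^{-1})\|y'\|^2ds\int_0^h\frac{ds}{s+\Lambda^{-1}}\le2\ell\log(1+\Lambda t),$$

and (3.8) follows.

Finally, take $v=e^{\mathrm i\tau}$ in Lemma 3.2. Then $|v-\sigma_tv|\ge\frac13\sin\tau$, whereas

$$1-|\sigma_tv|^2\le2(1-\operatorname{Re}\sigma_tv)\le\frac{2C_0\tau^2}{\Gamma(t)}.$$

Hence the best constant is at least $c\,\Gamma(t)$ for every $t\ge1$. □

Only the derivative of order $k$ enters $(S_k)$. For a polynomial generator of degree less than $k$, (3.8) therefore holds with a constant independent of $t$ and of the coefficients.

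We now return to (1.7). Admissible data are called *normalized* if $N=1$, $A=I$, $\mu=\gamma=\bar\gamma=1$, $f=0$, $\|u\|\le2$, and $0\in\Omega$. For such data we may take $p=0$ and $b=2$.

**Theorem 3.4.** (i) *Let the data be admissible, let $p\in\Omega$, and let $b>0$ satisfy $b\ge\|\Phi p\|/\kappa$. If the generator satisfies $(S_k)$ or $(S_\nabla)$, then*

$$\mathcal R_n\le Cb\min\left\{1,\sqrt{\|D\|\,a_n\,(N+\Gamma(\Lambda t_n))}\right\}.\tag{3.10}$$

(ii) *Let $\mathcal G$ be $\mathcal G_k$ or $\mathcal G_\nabla$, and let $0<a\le1/2$ and $t\ge1$. There are normalized data in $\mathbb R^2$, depending on $a$ and $t$, with generator in $\mathcal G$ and $\Omega=\{0\}$, for which the solution $x$ of (1.7) with $a_n=a$ and $t_n=t$ satisfies*

$$\|x\|\ge\frac12,\qquad\|x-Qx\|\ge c\min\left\{1,\sqrt{a\,\Gamma(t)}\right\}.\tag{3.11}$$

*Proof.* (i) All points occurring in (1.9) lie within distance $b$ of $p$, so $\mathcal R_n\le2b$. Put $\varepsilon_n^2=6\|D\|b^2a_n$. By (2.3), $\|x_n-u_n^{(i)}\|\le\sqrt N\varepsilon_n$ for every $i$. Hence the resolvent residuals are at most $2\sqrt N\varepsilon_n$.

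For $0\le s\le1\le t_n$, two applications of (2.1) with $h=s/2$ give

$$\|x_n-T(s)x_n\|\le2\|x_n-w_n\|+8\sqrt{\ell_n}\le10\varepsilon_n.$$

Lastly, by Theorem 3.3 and (2.3),

$$\|x_n-Qx_n\|\le\|x_n-w_n\|+\|w_n-v_n\|+\|u_n^{(N)}-x_n\|\le\left(1+\sqrt{C\,\Gamma(\Lambda t_n)}+\sqrt N\right)\varepsilon_n.$$

(ii) Let $\tau=\min\{1/4,\sqrt{a\Gamma(t)/C_0}\}$ and take $G$ from Lemma 3.2. Let $\Theta_1=0$, $\varphi_1=0$, and $u=2$. For $i=1,2$, put

$$\rho_i=2\sin\frac\tau4,\qquad B_iz=\frac{1-e^{\mathrm i\tau/2}}{\rho_i}z,\qquad L_i=1,\qquad c_i=\frac14,\qquad d_i=\frac14+\sin\frac\tau4.\tag{3.12}$$

Each $B_i$ is an isometry with $\langle B_iz,z\rangle=\sin(\tau/4)|z|^2$. So it is relaxed $(c_i,d_i)$-cocoercive, and $\rho_i$ is the endpoint in (1.5).

Let $M_1=0$, and let $M_2$ be the normal cone operator of the line $e^{\mathrm i\tau/2}\mathbb R$. Then $Qz=e^{\mathrm i\tau}\operatorname{Re}z$ and $\Omega=\{0\}$. With $\xi=\operatorname{Re}x$, equation (1.7) becomes $x=2a+(1-2a)\sigma_t(\xi e^{\mathrm i\tau})$. Taking real parts gives

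$$2a(1-\xi)=(1-2a)\zeta(\xi),\qquad\text{where }\zeta(r)=r-\operatorname{Re}\sigma_t(re^{\mathrm i\tau}).\tag{3.13}$$

The function $\zeta$ is nondecreasing because $\sigma_t$ is nonexpansive. Also $\zeta(0)=0$, and $\zeta(1)\le a$ by (3.6). Hence (3.13) forces $1/2\le\xi\le1$. By the second part of (3.6),

$$\operatorname{Im}(Qx-x)\ge\tfrac13\xi\sin\tau\ge\tfrac16\sin\tau.$$

This proves (3.11). □

Theorem 3.4 determines which averaging times admit a uniform rate. It also limits the rate for a single problem.

**Corollary 3.5.** *Let $0<a_n\le1/2$ and $1\le t_n\to\infty$.*

(i) *The residual $\mathcal R_n$ tends to zero uniformly over normalized data with generator in $\mathcal G_k$ if and only if $a_n^kt_n\to0$. For $\mathcal G_\nabla$, the condition is $a_n\log t_n\to0$.*

(ii) *For either class and any positive sequence $\delta_n\to0$, there is one set of normalized data in $\ell^2$, with generator in that class, such that*

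$$\mathcal R_n\ge\delta_n\min\left\{1,\sqrt{a_n\Gamma(t_n)}\right\}\quad\text{for infinitely many }n.$$

*Proof.* Part (i) follows from (3.10) and (3.11).

For (ii), read $k=1$ in the scalings below if the class is $\mathcal G_\nabla$. Put $b_j=2^{-j}$. Choose increasing indices $n_j$ with $s_j:=b_j^kt_{n_j}\ge1$ and $\delta_{n_j}\le cb_j^{3/2}$, where $c$ is the constant in (3.11). Let $\tilde G_j$ and $\tau_j$ be the generator and angle of Theorem 3.4(ii) for $(a_{n_j},s_j)$. On $H_0=\ell^2(\mathbb C)$, regarded as a real space, define

$$(Gz)_j=b_j^{k+1}\tilde G_j(z_j/b_j),\qquad(Uz)_j=e^{\mathrm i\tau_j}z_j,\qquad(Pz)_j=\operatorname{Re}z_j,\qquad u_j=2b_j.$$

For $\mathcal G_k$, the derivatives of orders $1,\dots,k$ of the $j$th block are bounded by $b_j$. For $\mathcal G_\nabla$, the block is a $b_j$-Lipschitzian convex gradient. Since $\sum b_j=1$, $G$ belongs to the class. Extend $G$ and $u$ by zero to $H=H_0\oplus H_0$.

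The operators $R_1(x,y)=(Uy,-U^*x)$ and $R_2(x,y)=(-y,x)$ are orthogonal and skew-adjoint. Hence $B_i=(I-R_i)/\sqrt2$ is allowed in (1.5), with $L_i=1$, $c_i=1/4$, $d_i=1/4+1/\sqrt2$, and $\rho_i=\sqrt2$. Let $M_1=0$, and let $M_2$ be the normal cone operator of $\{0\}\oplus PH_0$. Then $Q(x,y)=(UPx,0)$.

With $\Theta_1=0$ and $\varphi_1=0$, equation (1.7) splits into blocks. The $j$th block of $x_{n_j}$ is $b_j$ times the planar solution for $(a_{n_j},s_j)$. Since $\Gamma(s_j)\ge b_j\Gamma(t_{n_j})$, (3.11) gives the claim at $n=n_j$. □

Beyond these averaging times there is no uniform rate. Nevertheless, the method still converges for each individual smooth problem.

**Theorem 3.6.** *Let the data be admissible, and let $a_n\to0$, $t_n\to\infty$, and $\liminf_nr_{i,n}>0$ for each $i$. Assume that $\mathcal S$ is generated by either*

(a) *a continuous monotone mapping $G:H\to H$ that is Fréchet differentiable at some $p\in\Omega$, or*

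(b) *the subdifferential of a continuous convex function $g:H\to\mathbb R$.*

*Then $x_n$ converges strongly to the solution $x^*$ of (1.6).*

*Proof.* By (2.2) at $x^*$ and (1.6), it suffices to show that every weak cluster point $x$ of $\{x_n\}$ lies in $\Omega$. Pass to a subsequence with $x_n\rightharpoonup x$ and $v_n\rightharpoonup v$. Translate so that $p=0$, where in case (b) $p$ is any point of $\Omega$.

By (2.3), $u_n^{(i)}-x_n\to0$ and $(u_n^{(i-1)}-u_n^{(i)})/r_{i,n}\to0$. Propositions 2.1 and 2.2(ii) show that $x$ solves all the equilibrium problems. By (2.1) and (2.3),

$$\|v_n\|^2-\|T(s)v_n\|^2\to0,\quad\forall s\ge0.\tag{3.14}$$

First, we prove the following implication by an argument of Opial type [13]. Suppose that $y_n:=T(s)v_n\rightharpoonup y$ along a subsequence and that $\sigma_ty\to\bar y$ strongly as $t\to\infty$. Then

$$x=\bar y,\qquad y=T(s)Qx.\tag{3.15}$$

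Indeed, $\|\sigma_{t_n}y_n-w_n\|\le2bs/t_n$ and $x_n-w_n\to0$. Thus $\|x_n-\bar y\|\le\|y_n-y\|+o(1)$. We also have $\|y_n-T(s)Qx\|\le\|x_n-x\|+o(1)$. Squaring and using weak convergence, we get

$$\begin{aligned}\|x_n-x\|^2+\|x-\bar y\|^2&\le\|y_n-y\|^2+o(1),\\\|y_n-y\|^2+\|y-T(s)Qx\|^2&\le\|x_n-x\|^2+o(1).\end{aligned}$$

Adding these inequalities proves (3.15).

Next, assume (a), and let $U(s)=e^{-sG'(0)}$. This is a linear contraction semigroup. Fix $s$, and write $T=T(s)$ and $U=U(s)$. Since norms do not increase along orbits, variation of constants gives $Tz-Uz=o(\|z\|)$ as $z\to0$. For $0<\lambda<1$,

$$\begin{aligned}\|T(\lambda v_n)-\lambda Tv_n\|^2&=\lambda\|T(\lambda v_n)-Tv_n\|^2+(1-\lambda)\|T(\lambda v_n)\|^2-\lambda(1-\lambda)\|Tv_n\|^2\\&\le\lambda(1-\lambda)\left(\|v_n\|^2-\|Tv_n\|^2\right).\end{aligned}$$

This is Zarantonello's inequality [14]. Divide by $\lambda^2$, let $n\to\infty$ using (3.14), and then let $\lambda\to0$. We obtain $Tv_n-Uv_n\to0$.

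Since $I-U^*U$ is positive, (3.14) now gives $(I-U^*U)v_n\to0$, and so $(I-U^*U)v=0$. Therefore $\|U(v_n-v)\|^2=\|v_n-v\|^2+o(1)$, and

$$\|v_n-v\|^2\ge\|Tv_n-Tv\|^2=\|v_n-v\|^2+\|Uv-Tv\|^2+o(1).$$

Hence $T(s)v=U(s)v$ for every $s$. By the linear mean ergodic theorem, $\sigma_tv\to Pv$, where $P$ is the orthogonal projection onto $\ker G'(0)$. Now (3.15) with $s=0$ gives $x=Pv$ and $v=Qx$. Thus $\|v\|\le\|x\|=\|Pv\|$, which forces $v=x$. So $Qx=x$ and $T(s)x=U(s)x=x$.

Finally, assume (b), and fix $s>0$. Along an orbit $y$, the function $g(y)$ is nonincreasing and $(\|y\|^2)'\le-2(g(y)-g(0))$. By (3.14), $g(T(s)v_n)\to g(0)=\min g$. Any weak cluster point of $\{T(s)v_n\}$ therefore minimizes $g$ and belongs to $F(\mathcal S)$. By (3.15), $x\in F(\mathcal S)$ and $x=T(s)Qx$. Letting $s\to0$ gives $Qx=x$. □

The limiting case $\delta=0$ of the construction in Lemma 3.2 shows that differentiability in (a) cannot be replaced by Lipschitz continuity.

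*Example 3.7.* With $G_1$ as in (3.7), let $G(z)=\lim_{\delta\to0^+}\delta G_1(z/\delta)$. The limit exists because $\beta'(s)/s\to1$ as $s\to\infty$. It is monotone and Lipschitzian on $\mathbb C$, vanishes at $0$, and equals $(\arg z)\mathrm iz$ for $|\arg z|\le\pi/4$. With $\tau=1/4$, we thus have $T(s)(re^{\mathrm i\tau})=r\exp(\mathrm i\tau e^{-s})$ for $r\ge0$.

Take the remaining data from the proof of Theorem 3.4(ii), and let

$$\alpha_n=\frac1{4n},\qquad\beta_n=\frac12,\qquad t_n=n,\qquad r_{1,n}=1.$$

The hypotheses of [1, Theorem 3.2] hold with $\phi(t)=t$, $K_1(x)=|x|^2/2$, and $\eta_1(x,y)=x-y$. Put

$$m_n=\int_0^n\left(1-\cos(\tau e^{-s})\right)ds\le\frac{\tau^2}4.$$

Equation (3.13) gives $\operatorname{Re}x_n=1/(1+(1-1/n)m_n)$, and $0\le\operatorname{Im}x_n\le\tau/n$. Hence $x_n\to1/(1+m_\infty)\ne0$, although $\Omega=\{0\}$. So [1, Theorem 3.2] is false as stated. Its proof breaks down in passing from (3.49) to (3.50) of [1], because the coefficients on the left of (3.49) vanish at the endpoint step sizes.
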